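# Budget-Truthful Ad Allocation in Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social advertising platform seeds ads at chosen users and charges a fixed price per engagement, up to a budget declared by the advertiser. A cascade may be worth more than that budget, so advertisers can profit from declaring too little. Tang and Yuan penalize this free-riding in the objective and obtain a 1/4-approximation, with no incentive guarantee. We remove the incentive itself. Budgets are private, while prices and the monotone submodular spread functions are public, and an oracle gives the expected spread of independent random seeding.

When risk-neutral advertisers prepay for expected engagements, we give a polynomial-time, weakly group-strategyproof mechanism that earns $1-1/e-\varepsilon$ of the full-information revenue. This ratio is optimal even without incentives, unless NP = RP.

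Under the billing rule of Tang and Yuan, we give a deterministic truthful mechanism with no free-riding and ratio at least $(1-4\delta)(1-1/e-\varepsilon)$. Here no seed is worth more than a fraction $\delta$ of its advertiser's budget, and budgets come in increments worth at least one seed. If we assume only that every single seed is affordable, we obtain $1/3$, and no truthful mechanism exceeds $1/2$.

*"…the choice of budget to spend is the first question asked to advertisers in the interface of Google Adwords, even before they are asked bids or keywords."* – Dobzinski and Paes Leme (2014)

## 1. Introduction

A promoted post keeps traveling after the platform has placed it. Under cost-per-engagement billing, the advertiser pays for this travel until its declared budget runs out, and the rest is free. Aslay et al. (2015) observed that this invites low declarations, and proposed to minimize the *regret*, the distance between value delivered and budget. Tang and Yuan (2015) turned regret into a maximization objective under limits on user attention. They gave a 1/4-approximation when no single seed reaches a budget.

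Regret is meant to protect truthfulness, but minimizing it does not do so. Take one advertiser with budget 2 and two isolated users, each worth 1. If the advertiser declares 1.6, the regret minimizer still allocates both users, and the advertiser saves 0.4. We therefore ask the underlying question: how much revenue can a platform secure in polynomial time if declaring the true budget must be a dominant strategy?

The closest algorithmic work sets incentives aside. Lakhotia and Kempe (2019) drop the penalty and obtain $1-1/e-\varepsilon$ for revenue. With a limit on each advertiser's number of seeds, they obtain $1/2-\varepsilon$ for general submodular diffusion. For independent cascades they improve this to $1-1/e$, with budgets respected in expectation.

On the incentive side, Borodin et al. (2013) give strategyproof mechanisms for competing cascades, with budgets counted in seeds and influence as the objective. Feldman et al. (2008) elicit money budgets for ad slots without cascades. The convex rounding of Dughmi et al. (2011) gives randomized truthful mechanisms for coverage functions, a class that includes independent cascades, but not for all submodular functions. If submodular valuations are entirely private, no truthful-in-expectation mechanism attains a constant ratio with polynomially many value queries (Dughmi and Vondrák 2011).

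**Our Results:** We study two billing rules, with public prices and spread functions and the oracle of Section 2.3. The benchmark is the best revenue of a platform that knows every budget.

- In the *prepaid problem*, an advertiser pays a fixed amount equal to the expected value it receives. We obtain $1-1/e-\varepsilon$ with a weakly group-strategyproof mechanism (Theorem 3). Seeds may be of any size, and advertisers may have public limits on their numbers of seeds. Truthfulness thus costs nothing in the approximation ratio (Theorem 1).
- In the *capped problem*, which uses the rule of Tang and Yuan, truthfulness forces zero free-riding (Theorem 2). For budgets in increments of at least one seed's worth, we give a deterministic truthful mechanism whose ratio tends to the optimal $1-1/e$ as seeds become small relative to budgets (Theorem 4). A simpler mechanism gives $1/3$ whenever each single seed is affordable (Theorem 5). Both ratios also hold for the objective of Tang and Yuan.

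The main idea is to run the continuous greedy algorithm (Calinescu et al. 2011) without showing it the budgets. A budget only determines when its owner leaves. Exit rules of this kind are a familiar source of truthfulness (Barberà et al. 1997, Milgrom and Segal 2020). We show that they preserve the ratio $1-1/e$, and that their incentives can be carried through rounding, even deterministic rounding.

Our rounding procedures build on pipage and dependent rounding (Ageev and Sviridenko 2004, Gandhi et al. 2006, Kumar et al. 2009). They also use the cycle cancellation for multilinear extensions of Chekuri et al. (2025). We prove the versions that we need.

## 2. Preliminaries

### 2.1. Matroid

There are $n$ advertisers and a set $V$ of $m$ users who may be seeded. An allocation $\mathcal S=(S_1,\dots,S_n)$ is identified with a set of pairs $(i,u)$. It is feasible if it satisfies two attention constraints:

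- **C1.** Each user $u$ belongs to at most $\kappa_u$ seed sets.
- **C2.** $\sum_i|S_i|\le K$.

All limits are positive integers. The feasible allocations form a matroid (Tang and Yuan 2015). In Section 4 we also allow

- **C3.** $|S_i|\le K_i$ for each advertiser $i$.

Let $\mathcal P\subseteq[0,1]^{n\times m}$ be the linear relaxation of the constraints in force. A feasible allocation of maximum weight can be found by minimum-cost flow.

### 2.2. Submodular function

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$, and let $s=\max_u f(\{u\})$. Its multilinear extension is $F(x)=\mathbb E f(R(x))$, where $R(x)$ contains each $u$ independently with probability $x_u$. We have $0\le\partial_uF\le s$ and $\partial_u\partial_vF\le0$.

Suppose $d$ has at most one nonzero coordinate, or exactly two of opposite signs. Multilinearity then gives, for $x$ and $x+d$ in the unit cube,

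$$F(x+d)\ge F(x)+\nabla F(x)\cdot d. \tag{1}$$

Put $w_u(x)=\mathbb E[f(R(x)\cup\{u\})-f(R(x))]=(1-x_u)\,\partial_uF(x)$. By submodularity and monotonicity, every $O\subseteq V$ satisfies

$$\sum_{u\in O}w_u(x)\ge f(O)-F(x). \tag{2}$$

### 2.3. Propagation Model

Let $\sigma_i(S)$ be the expected number of engagements with ad $i$ under seed set $S$. Let $\alpha_i$ be its price per engagement, and put $f_i=\alpha_i\sigma_i$. We use only that $f_i$ is monotone and submodular, with $f_i(\emptyset)=0$. This holds for topic-aware independent cascades (Kempe et al. 2003) and for general submodular threshold models (Mossel and Roch 2010). Define $s_i$, $F_i$ and $w_{iu}$ from $f_i$ as above. The function $F_i(x)$ depends only on row $i$ of $x$.

We assume an oracle for $F_i$ whose answers are rationals of polynomial length. For independent cascades this is an ordinary spread computation. Add one node with an arc of probability $x_u$ to each user $u$, seed that node, and do not count it.

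Exact spreads are hard to compute in general. If the platform uses an estimate from a fixed sample of live-edge graphs, the oracle is computable in polynomial time. Our theorems then hold exactly for the estimated spreads.

## 3. Problem Statement

Advertiser $i$ has a private budget $B_i$ and values an engagement at $\theta_i\alpha_i$, where $\theta_i\ge1$ is also private. It reports only a budget $b_i$. If it pays $p_i$, its utility is $\mathbb E[\theta_if_i(S_i)-p_i]$. Its utility is $-\infty$ if $p_i>B_i$ with positive probability.

A mechanism is *truthful* if reporting $B_i$ maximizes utility for all $\theta_i\ge1$ and all reports of the others. It is *weakly group-strategyproof* if no joint misreport makes every member of a coalition strictly better off.

Our benchmark is

$$\mathrm{OPT}(B)=\max_{\mathcal D}\ \sum_i\min\bigl\{\mathbb E_{\mathcal O\sim\mathcal D}f_i(O_i),\,B_i\bigr\},$$

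where $\mathcal D$ ranges over lotteries on feasible allocations. It bounds the revenue of every scheme that respects the budgets and charges no more than the expected value delivered.

It also bounds the objective of Tang and Yuan,

$$U(\mathcal S)=\sum_i\bigl(B_i-|f_i(S_i)-B_i|\bigr).$$

If $f_i(S_i)\le B_i$ for all $i$, then $U(\mathcal S)=\sum_if_i(S_i)$.

### 3.1. Prepaid Social Advertising Problem

> **Prepaid problem.** Design a truthful mechanism of maximum revenue that draws a feasible allocation at random and charges each advertiser the fixed amount $p_i=\mathbb E f_i(S_i)\le b_i$.

The following known barrier applies to both of our problems.

**Theorem 1.** *Fix $\varepsilon>0$. Unless NP = RP, no polynomial-time algorithm that charges at most the expected value delivered guarantees revenue $(1-1/e+\varepsilon)\mathrm{OPT}(B)$. This holds for one advertiser with an arbitrarily large budget.*

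*Proof.* Feige (1998) shows that it is NP-hard to distinguish set systems in which $K$ sets cover everything from those in which any $K$ sets cover at most a fraction $1-1/e+\varepsilon/2$.

Let the sets be the users who may be seeded. Give each set arcs of probability one to $M$ copies of each of its elements. Then $\sigma(S)=|S|+M\cdot\mathrm{cover}(S)$, and the oracle is computable in polynomial time. For a sufficiently large polynomial $M$ and a nonbinding budget, repeated runs of the algorithm would distinguish the two cases with one-sided error. $\Box$

### 3.2. Capped Social Advertising Problem

> **Capped problem.** Design a truthful mechanism of maximum revenue that chooses a feasible allocation and charges $p_i=\min\{f_i(S_i),b_i\}$.

**Theorem 2.** *Suppose arbitrarily large budgets are possible.*

*(a) Every truthful mechanism for the capped problem, randomized or not, has $f_i(S_i)\le b_i$ almost surely. None guarantees a ratio above $1/2$ on all instances with $s_i<B_i$.*

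*(b) If the bill is instead the value of the realized engagements, capped at $b_i$, there is an independent cascade instance on which every truthful mechanism earns nothing.*

*Proof.* Suppose $f_i(S_i)>b_i$ with positive probability at some profile. Consider an advertiser with $\theta_i=1$ and $B_i\ge f_i(V)$. The truth gives it utility zero, while reporting $b_i$ gives it positive utility. This proves the first claim.

Now take one advertiser and two isolated users, each worth slightly more than $B_1/2$, with $K=2$. The benchmark is $B_1$, but only one user can be allocated. This proves (a).

For (b), the same argument shows that the realized value can never exceed $b_i$. Take a complete graph with positive arc probabilities and a budget below the value of reaching everyone. No seed can be allocated. $\Box$

## 4. Prepaid Social Advertising Problem

We first work with fractional allocations. The following subroutine takes an exit threshold $q_i$ for each advertiser and an integer $T\ge n+m$.

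**Algorithm 1 (Grow).**

1. Set $x=0$.
2. Repeat $T$ times:
   - Call advertiser $i$ *active* if $F_i(x)\le q_i$.
   - Among feasible allocations that use only active advertisers, choose $I$ maximizing $\sum_{(i,u)\in I}w_{iu}(x)$. Break ties by a fixed rule that does not use the thresholds.
   - Set $x\leftarrow x+\mathbf 1_I/T$.
3. Return $x$ and the numbers $y_i=\min\{F_i(x),q_i\}$.

The output $x$ is an average of $T$ feasible allocations. It lies in $\mathcal P$, and its entries are multiples of $1/T$.

**Lemma 1.** $\displaystyle\sum_iy_i\ge\Bigl(1-\frac1e-\frac{n+m}{T}\Bigr)\mathrm{OPT}(q).$

*Proof.* Let $\beta=1-m/T$, and consider one step from $x$. For advertiser $i$, the new random seed set stochastically dominates $R(x_i)\cup D$, where $D$ contains each user of $I_i$ independently with probability $1/T$. Counting only the events $|D|=1$ gives

$$F_i(x+\mathbf 1_I/T)-F_i(x)\ge\frac\beta T\sum_{u\in I_i}w_{iu}(x). \tag{3}$$

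Let $\mathcal O$ be drawn from a lottery attaining $\mathrm{OPT}(q)$. Its restriction to the active advertisers is a candidate for $I$. Write $Y=\sum_i\min\{F_i(x),q_i\}$. By (2),

$$\sum_{(i,u)\in I}w_{iu}(x)\ \ge\sum_{i\text{ active}}\bigl(\mathbb Ef_i(O_i)-F_i(x)\bigr)\ \ge\ \mathrm{OPT}(q)-Y. \tag{4}$$

The last inequality holds because an inactive advertiser contributes $q_i$ to $Y$ and at most $q_i$ to $\mathrm{OPT}(q)$.

Call a step *clean* if no advertiser crosses its threshold during it. At most $n$ steps are not clean, and $Y$ never decreases. In a clean step the whole gain in (3) counts toward $Y$. Hence (4) gives

$$\mathrm{OPT}(q)-Y_{\rm new}\le(1-\beta/T)\,(\mathrm{OPT}(q)-Y).$$

The final gap is therefore at most $\mathrm{OPT}(q)$ times

$$(1-\beta/T)^{T-n}\le e^{-1+(n+m)/T}\le\frac1e+\frac{n+m}{T}.\qquad\Box$$

**Lemma 2.** *Fix the thresholds of all advertisers except $i$. Let $c_i$ be the final value of $F_i$ when $q_i=\infty$. For every $q_i$ we have $y_i=\min\{q_i,c_i\}$. All thresholds $q_i\ge c_i$ give the same output $(x,y)$.*

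*Proof.* Thresholds affect the run only through the set of active advertisers. So the run with threshold $q_i$ agrees with the run with $q_i=\infty$ until $F_i$ first exceeds $q_i$.

If $q_i\ge c_i$, this never happens, and the outputs agree. Otherwise it does happen, and $y_i=q_i$ because $F_i$ never decreases. $\Box$

Ordinary rounding may deliver more than $y_i$, by an amount that depends on the report. That would restore the incentive to lie, so we need exact delivery.

**Lemma 3.** *Let $x\in\mathcal P$ have entries that are multiples of $1/T$, and let $0\le y_i\le F_i(x)$. In polynomial time we can draw a feasible allocation with $\mathbb Ef_i(S_i)=y_i$ for every $i$, also when C3 is imposed.*

*Proof.* Form a circulation on the advertisers, the users and two further nodes $a$ and $z$:

| Arc | Flow |
|---|---|
| $a\to i$ | $\sum_ux_{iu}$ |
| $i\to u$ | $x_{iu}$ |
| $u\to z$ | $\sum_ix_{iu}$ |
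| $z\to a$ | $\sum_{i,u}x_{iu}$ |

Every constraint of $\mathcal P$ is an integer bound on an arc. Give advertiser $i$ a retention probability $r_i=y_i/F_i(x)$, or $r_i=0$ if $F_i(x)=0$.

No node meets exactly one arc with fractional flow. So while such arcs remain, they contain a simple undirected cycle. Push flow around it in each of the two directions until some arc becomes integral, and call the results $x^+$ and $x^-$. Both lie in $\mathcal P$, and $x=\lambda x^++(1-\lambda)x^-$ for some $\lambda\in(0,1)$.

The cycle visits each advertiser at most once. It changes at most two coordinates of that advertiser's row, and changes two only in opposite directions. By (1),

$$M_i:=\lambda F_i(x^+)+(1-\lambda)F_i(x^-)\ge F_i(x).$$

Replace $r_i$ by $r_iF_i(x)/M_i$, leaving it unchanged if $M_i=0$. Move to $x^+$ with probability $\lambda$, and otherwise to $x^-$. Then $r_i$ stays in $[0,1]$, and $r_iF_i(x)$ is a martingale with initial value $y_i$.

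Each round makes another arc integral and keeps all flows multiples of $1/T$. When $x$ is integral, give advertiser $i$ its seed set with probability $r_i$, and the empty set otherwise. $\Box$

**Algorithm 2 (Prepaid mechanism).**

1. Run Algorithm 1 with $q_i=b_i$ and $T=\lceil(n+m)/\varepsilon\rceil$.
2. Draw an allocation by Lemma 3.
3. Charge advertiser $i$ the amount $y_i$.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, Algorithm 2 is a truthful and weakly group-strategyproof mechanism for the prepaid problem under C1–C3. Given the oracle, it runs in time polynomial in the input size and $1/\varepsilon$. Its revenue is at least $(1-1/e-\varepsilon)\mathrm{OPT}(B)$.*

*Proof.* Lemmas 1 and 3 give the revenue bound and the billing rule. An advertiser's utility is $(\theta_i-1)y_i$ if $y_i\le B_i$, and $-\infty$ otherwise. By Lemma 2, $y_i=\min\{b_i,c_i\}$ with $c_i$ independent of $b_i$. So $b_i=B_i$ is optimal.

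Now compare the truthful run with a run in which a coalition misreports. If the active sets agree at every step, the final $x$ is the same. Each member then already gets its best affordable amount, $\min\{B_i,F_i(x)\}$, by telling the truth.

Otherwise consider the first step at which the active sets differ. Both runs have the same $x$ at that point, so the difference concerns a coalition member $i$. There are two cases.

- Advertiser $i$ is inactive only in the truthful run. There it receives $B_i$, its best possible outcome.
- Advertiser $i$ is inactive only in the other run. Then $b_i<F_i(x)\le B_i$. It receives $b_i$ by lying and at least $F_i(x)$ by telling the truth.

In neither case does $i$ strictly gain. $\Box$

*Remark.* The rounding in Lemma 3, without the retention step, does not lower the expectation of any advertiser's submodular function. Applying it after the standard continuous greedy algorithm for $\sum_i\min\{f_i,B_i\}$ over $\mathcal P$ also improves the non-strategic ratio of Lakhotia and Kempe under C3, from $1/2-\varepsilon$ to $1-1/e-\varepsilon$.

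## 5. Capped Social Advertising

In this section the constraints are C1 and C2. Without a lottery we cannot deliver $y_i$ exactly, and a change in one report may change the entire rounded allocation. We therefore limit each advertiser's rounding loss to two seeds' worth. We then place the exit thresholds so that this loss cannot make a false report attractive.

**Lemma 4.** *Let $x\in\mathcal P$ have entries that are multiples of $1/T$. Let $0\le y_i\le F_i(x)$ and $0<\eta\le1$. A deterministic polynomial-time algorithm finds a feasible allocation with*

$$f_i(S_i)\ge y_i-2s_i\quad\text{for every }i, \tag{5}$$

$$\sum_i\min\{f_i(S_i),\,y_i+s_i\}\ge\sum_iy_i-2\eta\sum_is_i. \tag{6}$$

*Proof.* Let $N$ be the least multiple of $T$ with $N\ge10nm/\eta$. All entries of $x$ will remain multiples of $1/N$.

Consider the arcs $i\to u$ with flow $x_{iu}$, the arcs $u\to z$ with flow $\sum_ix_{iu}$, and one arc $z\to z'$ with the total flow. Let $H$ be the undirected graph of arcs with fractional flow. Flow is conserved at the users and at $z$, so none of them has degree one in $H$.

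Call an advertiser *open* if its degree in $H$ is at least two, and *settled* otherwise. Put $y_i'=y_i-\eta s_i$. For an open advertiser define $\phi_i=y_i'$. For a settled advertiser let $\phi_i$ be the multilinear extension of $\min\{f_i,y_i+s_i\}$ at $x$. The latter is linear in the advertiser's one fractional coordinate, if it has one, with slope at most $s_i$.

*The procedure.* While $H$ has an edge, do the following.

If an open advertiser has a fractional coordinate with $\partial_uF_i(x)=0$, set that coordinate to zero. This preserves $F_i(x)$ and feasibility.

Otherwise make a *move*. If $H$ has a cycle, choose a simple one. It contains an advertiser $i_0$, and we traverse it starting from $i_0$. If $H$ has no cycle, choose a path between two leaves. Each end of this path is a settled advertiser or $z'$.

Define a direction $d$ by carrying a positive amount along the cycle or path. Add the amount on forward arcs and subtract it on backward arcs. Keep it unchanged when passing a user or $z$. When passing an advertiser $i$, arriving from $u$ and leaving to $u'$, multiply it by $\partial_uF_i(x)/\partial_{u'}F_i(x)$. Both derivatives are positive, since $i$ is open.

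This direction preserves flow conservation. At each open advertiser that it touches, it has two nonzero coordinates of opposite signs. Moreover, $\nabla F_i(x)\cdot d=0$ at all these advertisers, except possibly $i_0$.

Choose the sign of $d$ as follows.

- For a cycle, choose it so that $\nabla F_{i_0}(x)\cdot d\ge0$.
- For a path, choose it so that the sum of $\phi_i$ over the advertisers at its ends does not decrease.

Advance along $d$ until some flow becomes integral. By (1), $F_i$ does not decrease for any advertiser that was open.

Finally, truncate the change on each arc toward zero to a multiple of $1/N$. Changes that meet at a user or at $z$ have equal absolute values, so conservation survives. The arc that reached an integer still does so, and no arc passes an integer. Thus $x$ remains in $\mathcal P$. The truncation costs each $F_i$, and each $\phi_i$ of an already settled advertiser, at most $2s_i/N$.

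*Termination.* An integral coordinate of $x$ never changes again. So there are at most $nm$ zeroing steps, and each adds at most two edges to $H$. Each move removes an edge and adds none. The number of moves is at most $(nm+m+1)+2nm\le5nm$. The total truncation cost for advertiser $i$ is therefore at most $\eta s_i$.

*The guarantees.* Consider the first moment at which advertiser $i$ is settled, possibly the start. At that moment $F_i(x)\ge y_i'$. Let $A$ be the set of users with $x_{iu}=1$, and let $u$ be its fractional coordinate, if any. Its final set contains $A$, and

$$f_i(A)\ge F_i(x)-s_i\ge y_i-2s_i.$$

This proves (5).

At the same moment $\phi_i\ge y_i'$. This is clear if $f_i(A)\ge y_i'$. Otherwise $f_i(A\cup\{u\})<y_i+s_i$, so $\phi_i=F_i(x)\ge y_i'$.

Hence $\sum_i\phi_i$ starts at no less than $\sum_iy_i'$. It decreases only through truncation at settled advertisers, by at most $\eta\sum_is_i$ in total. Its final value is the left side of (6). $\Box$

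We now assume that advertiser $i$'s budget and report are positive integer multiples of a public increment $h_i>0$ with $h_i\ge s_i$.

**Algorithm 3 (Capped mechanism).**

1. Run Algorithm 1 with $q_i=b_i+2s_i$ and $T=\lceil2(n+m)/\varepsilon\rceil$.
2. Apply Lemma 4 with $\eta=\varepsilon/(4n)$ to obtain sets $S_i$. Make all choices by fixed rules that do not see the reports.
3. List $S_i$ in a fixed order of the users. Give advertiser $i$ the longest prefix of value at most $b_i$, and charge that value.

Fix the other reports, and let $g(b)$ be the value that advertiser $i$ receives when it reports $b$. One user adds at most $s_i$, so Step 3 gives

$$g(b)\le b,\qquad\text{and either }\ g(b)=f_i(S_i)\ \text{ or }\ g(b)>b-s_i. \tag{7}$$

**Lemma 5.** *The function $g$ is nondecreasing. Moreover, $g(B_i)$ is the largest value of $g$ that does not exceed $B_i$.*

*Proof.* Take $c_i$ from Lemma 2. Call a report $b$ *low* if $b+2s_i<c_i$, and *high* otherwise. We establish three facts.

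(i) *If $b$ is low, then $b-h_i<g(b)\le b$.* Indeed, $y_i=b+2s_i$, so (5) gives $f_i(S_i)\ge b$. Now apply (7).

(ii) *All high reports produce the same list $S_i$.* By Lemma 2 they produce the same $(x,y)$, and Step 2 does not see the reports.

(iii) *If $b$ is low and $b'>b$, then $g(b')>b$.* Note that $b'\ge b+h_i$. If $b'$ is low, the claim follows from (i). If $b'$ is high, then $y_i=c_i$, and (5) gives $f_i(S_i)\ge c_i-2s_i>b$. Also $b'-s_i\ge b$. So both alternatives in (7) give $g(b')>b$.

Monotonicity follows from these three facts.

Suppose $B_i$ is low. By (iii), every larger report gives a value above $B_i$. Smaller reports give at most $g(B_i)$.

Suppose $B_i$ is high. Smaller reports again give at most $g(B_i)$. By (ii), larger reports give prefixes of the same list, and $g(B_i)$ is the value of its longest affordable prefix. $\Box$

**Theorem 4.** *Assume that budgets are positive integer multiples of public increments $h_i\ge s_i$. For every $\varepsilon\in(0,1/2)$, Algorithm 3 is a deterministic truthful mechanism for the capped problem, and it never delivers more than it charges. Given the oracle, it runs in time polynomial in the input size and $1/\varepsilon$. With $\delta=\max_is_i/B_i$, its revenue and its value of $U$ are both at least*

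$$\frac{1-\delta}{1+3\delta}\Bigl(1-\frac1e-\varepsilon\Bigr)\mathrm{OPT}(B)\ \ge\ (1-4\delta)\Bigl(1-\frac1e-\varepsilon\Bigr)\mathrm{OPT}(B).$$

*Proof.* A report $b$ gives utility $(\theta_i-1)g(b)$ if $g(b)\le B_i$, and $-\infty$ otherwise. Truthfulness follows from Lemma 5.

Since $B_i\ge s_i$, allocating one seed shows that $\mathrm{OPT}(B)\ge s_i$ for each $i$. Hence $2\eta\sum_is_i\le\frac\varepsilon2\mathrm{OPT}(B)$. Also $\mathrm{OPT}(q)\ge\mathrm{OPT}(B)$. Lemma 1 and (6) now give

$$\sum_i\min\{f_i(S_i),y_i+s_i\}\ge(1-1/e-\varepsilon)\,\mathrm{OPT}(B).$$

By (7), advertiser $i$ pays at least $\min\{f_i(S_i),B_i-s_i\}$. Because $y_i+s_i\le B_i+3s_i$, this payment is at least

$$\frac{B_i-s_i}{B_i+3s_i}\,\min\{f_i(S_i),y_i+s_i\}.$$

Summing over $i$ proves the revenue bound. No budget is exceeded, so $U$ equals the revenue. $\Box$

Budget increments are needed only to exclude overstatement. For arbitrary budgets $B_i\ge s_i>0$, round each report down to a multiple of $s_i$, and ignore reports below $s_i$. By monotonicity of $g$, understating never helps. The rounding costs a factor of at most $1-\delta$ in the benchmark, and the last fraction in the proof stays at least $(B_i-2s_i)/(B_i+2s_i)$. The ratio is then at least $(1-5\delta)(1-1/e-\varepsilon)$.

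When seeds are large, we apply the exit rule to the discrete greedy algorithm instead.

**Algorithm 4 (Greedy with exits).**

1. Start with empty seed sets and all advertisers active.
2. While some pair of an active advertiser can feasibly be added:
   - Choose such a pair $(i,u)$ maximizing $f_i(S_i\cup\{u\})-f_i(S_i)$, with fixed tie-breaking.
   - If $f_i(S_i\cup\{u\})\le b_i$, add it. Otherwise make $i$ inactive.
3. Charge each advertiser $f_i(S_i)$.

**Theorem 5.** *Algorithm 4 is deterministic and truthful for arbitrary budgets. If $s_i\le B_i$ for all $i$, its revenue and its value of $U$ are at least $\mathrm{OPT}(B)/3$.*

*Proof.* Fix the other reports. With $b_i=\infty$, advertiser $i$ receives an increasing sequence of sets. With report $b_i$, it receives the last of these sets whose value is at most $b_i$. This gives truthfulness.

For the ratio we follow the exchange argument of Fisher et al. (1978). The marginal values of successive chosen pairs do not increase. Let $\gamma_1\ge\gamma_2\ge\cdots$ be those of the accepted pairs. Their sum is the revenue $W$.

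An advertiser that exits has accepted at least one seed, since $s_i\le B_i$. Its rejected marginal value is at most its first accepted one. Hence $B_i<2f_i(S_i)$.

Let $\mathcal O$ be any feasible allocation. Take its pairs that were not accepted and whose advertisers never exit. List them by decreasing marginal value $\mu_1\ge\mu_2\ge\cdots$ with respect to the final allocation.

Suppose $k-1$ pairs have been accepted. By the matroid exchange property, one of the first $k$ listed pairs can be added, and its marginal value at that time is at least $\mu_k$. So a $k$th pair is accepted, and $\gamma_k\ge\mu_k$. By induction, $\sum_k\mu_k\le W$. Submodularity then gives

$$\sum_{i\text{ never exits}}f_i(O_i)\le\sum_{i\text{ never exits}}f_i(S_i)+W.$$

Average this over an optimal lottery, and add the budgets of the advertisers that exit. The result is $\mathrm{OPT}(B)\le3W$. Again $U=W$. $\Box$

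## 6. Conclusion

With public prices and an oracle for expected spread, a platform can elicit budgets truthfully at no loss in the approximation ratio, provided that advertisers prepay for expected engagements. Under capped billing with budget increments of at least one seed's worth, a deterministic mechanism approaches the same ratio as seeds become small, and it allows no free-riding.

We have not determined the best truthful ratio under capped billing when one seed may be worth a whole budget. It lies between $1/3$ and $1/2$. Our results also do not cover private prices, or exact truthfulness when spreads can only be simulated.
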